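# Monotone Policies in Two-State Bandits with Dependent Arms: When They Are Guaranteed to Be Optimal and How Much They Can Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

I study discounted bandits whose arms provide information about a common binary state. Kehoe and Pastorino state that, under single crossing of rewards, the optimal action rises with the belief whatever the informativeness of the arms. I show that this fails with three or more arms and replace it with two sharp results. First, let each arm draw a task at random and each task generate a signal. Optimal rules are monotone for all signal distributions, reward intercepts, and discount factors if and only if one of two conditions holds: task probabilities are affine in the slope of rewards, or all arms share one source of information whose intensities satisfy two ratio inequalities. Second, under single crossing alone, an explicit monotone rule has regret at most $R[4+\log(\Lambda/R)]$ at every interior prior, where $R$ is the optimal regret and $\Lambda$ is the expected range of rewards. The coefficient one on the logarithm is the best that monotone rules can guarantee, even with four arms and binary signals.

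---

Organizations often learn by moving people and projects along a ladder. A worker who looks more able receives a more demanding job, and a project that looks more promising receives a larger commitment. Because every rung reveals something about the same unknown quality, these are bandit problems with dependent arms. A ladder corresponds to a monotone policy, which assigns higher actions to more optimistic beliefs.

Kehoe and Pastorino (n.d.), henceforth KP, offer a general foundation for such policies. Their main result, Proposition 3, concerns two states, any finite number of actions, and binary outcomes. It states that the optimal policy is monotone whenever static rewards increase in the belief and satisfy single crossing, with no restriction on informativeness.

That statement is false. Suppose that an entry job is informative, a middle job is nearly uninformative, and a top job is very sensitive to ability. A worker with a moderate reputation may be placed in the middle job, while a worker with a better reputation is placed in the entry job to be tested for the top. Proposition 2 below produces this reversal within KP's model for every discount factor and every number of actions above two.

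I therefore ask what does guarantee monotonicity, and how much is lost by imposing it when there is no guarantee.

For the first question, I describe how information is shared across actions. Each action draws a task with given probabilities, and each task generates a signal. KP's model is the case in which every action has its own task. Proposition 1 identifies all task probabilities under which optimal rules are monotone regardless of the signals, the reward intercepts, and the discount factor. They form exactly two families, and both allow any number of unequally informative actions. The Supplementary Appendix extends the characterization to finitely many ordered states, with linear rewards and monotone likelihood ratios.

For the second question, I assume only single crossing. Proposition 3 gives a monotone index rule whose regret is within a logarithmic factor of the optimal regret. The factor does not depend on the number of actions, and its leading constant cannot be improved by any monotone rule.

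The paper draws on two literatures. The first derives cutoff rules for dependent arms. With two arms, the main references are Feldman (1962), Kelley (1974), Keener (1985), and Camargo (2007). Rodman (1978) extends Feldman's symmetric problem to many arms, and Chen, Lin, and Zhang (2022) extend it to general utilities. My proof for the first family adapts Feldman's device of interchanging two successive actions. My proof for the second eliminates a common value of information from the Bellman equation, as is familiar from the intensity models of Bolton and Harris (1999), Keller and Rady (1999), and Moscarini and Smith (2001). Eeckhout and Weng (2015) derive conditions that hold at switching points, and Pastorino (2013) shows that learning can generate varied job mobility even when matching would otherwise be assortative. I know of no earlier necessary and sufficient condition of the kind given here.

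The second literature weighs regret against information. Ranking actions by such a ratio, with entropy as a potential, is the idea of Russo and Van Roy (2018). Hirling, Nicoletti, and Celani (2025) compare their rule with the optimum in two-state bandits. My index uses a measure of information that does not depend on the belief, which is what makes it monotone. Logarithmic gaps for this measure also arise in fixed-sample testing (Pensia, Jog, and Loh 2024). My negative results use the opposed sources of conclusive news studied by Che and Mierendorff (2019).

## 1 The Optimality of Monotone Rules

I first set up the model and state the characterization. I then interpret it, prove it, and show how monotonicity fails in KP's setting.

### 1.1 Setup

Time is discrete, the horizon is infinite, and the discount factor is $\delta\in(0,1)$. The state is high or low, and $p$ is the probability that it is high. There are $N\ge2$ actions, with static expected rewards

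$$y_k(p)=c_k+m_kp,\qquad m_1<\dots<m_N .$$

Let $t_k=(m_k-m_1)/(m_N-m_1)$, so that $0=t_1<\dots<t_N=1$.

There are $M$ tasks. Action $k$ draws task $s$ with probability $\pi_{ks}$, independently of the state, and with the remaining probability produces no observation. Write $\pi_k=(\pi_{k1},\dots,\pi_{kM})$. Each task generates a signal from a finite set, with a distribution that depends on the task and the state. Observations are independent over time given the state and the actions.

The decision maker sees the task and its signal. Any reward she observes is counted as part of that signal. For a binary task, $\alpha_s$ and $\beta_s$ are the probabilities of success in the high and low states.

#### 1.1.1 The Key Assumptions

KP assume that rewards increase in $p$ and satisfy *single crossing*:

$$y_1(0)>\dots>y_N(0),\qquad y_1(1)<\dots<y_N(1).\tag{1}$$

Here their first assumption is a normalization, since adding a common multiple of $p$ to all rewards changes no choice.

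In KP's model, $\pi$ is the identity matrix, tasks are binary, and the signal is the realized reward. Every specification with identity $\pi$, $m_k>0$, and $\alpha_k>\beta_k$ belongs to their model: let a failure pay $c_k-m_k\beta_k/(\alpha_k-\beta_k)$ and let a success pay $m_k/(\alpha_k-\beta_k)$ more.

My two conditions relate task probabilities to slopes.

**(A) Affine mix.** For every $k$, $\pi_k=(1-t_k)\pi_1+t_k\pi_N$.

**(B) Single source.** There are a probability vector $\bar\pi$ and intensities $\lambda_k\ge0$ such that $\pi_k=\lambda_k\bar\pi$ and

$$\frac{\lambda_2}{t_2}\ge\dots\ge\frac{\lambda_N}{t_N},\qquad \frac{\lambda_1}{1-t_1}\le\dots\le\frac{\lambda_{N-1}}{1-t_{N-1}} .$$

### 1.2 The Decision Maker's Problem

Let $T_sW(p)$ be the expectation of $W$ at the posterior generated by task $s$. The corresponding operator for action $k$ is $E_k=I+\sum_s\pi_{ks}(T_s-I)$. The Bellman equation is

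$$V=\max_kV_k,\qquad V_k=(1-\delta)y_k+\delta E_kV .$$

An equivalent equation, with the same maximizers, is

$$V=\max_k\Big\{y_k+\sum_s\pi_{ks}G_s\Big\},\qquad G_s=\frac{\delta}{1-\delta}(T_sV-V).\tag{2}$$

A *rule* assigns an action to each belief. It is *optimal* if it always selects a maximizer, and *monotone* if it is nondecreasing. A monotone rule divides $[0,1]$ into consecutive intervals, some possibly empty, on which actions $1,\dots,N$ are taken. The following facts are standard.

**Lemma 1.** *(a) The operators $T_s$ and $E_k$ commute, fix affine functions, and preserve nondecreasing functions. (b) $V$ is convex, and $V-y_1$ and $y_N-V$ are nondecreasing. (c) For fixed static rewards, each $V_k(p)$ is continuous in the signal probabilities.*

**Proof:** (a) The posterior after two observations does not depend on their order, and beliefs are a martingale. For the last claim, write

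$$T_sW(p)=p\,E[W(p')\mid\text{high}]+(1-p)\,E[W(p')\mid\text{low}].$$

If $W$ is nondecreasing, both conditional expectations are nondecreasing in $p$. The first is at least the second because $W(p')$ is nondecreasing in the likelihood ratio of the signal. Hence $T_sW$ is nondecreasing, and so is $E_kW$.

(b) $V$ is a supremum of affine functions, one for each strategy. By (a), $V-y_1$ is the value function for the nondecreasing rewards $y_k-y_1$, and value iteration shows that it is nondecreasing. Likewise, $V-y_N$ is nonincreasing.

(c) Suppose each signal distribution moves by at most $\zeta$ in total variation. Under any strategy and in either state, the distribution of the first $n$ observations then moves by at most $n\zeta$. Payoffs therefore move by $O(\zeta)$, uniformly over strategies. *Q.E.D.*

### 1.3 Characterization of Monotone Decision Rules

**Proposition 1.** *Fix slopes $m_1<\dots<m_N$ and task probabilities $\pi$. The following are equivalent.*

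*(i) Condition (A) or condition (B) holds.*

*(ii) For all discount factors, intercepts, and signal distributions, every optimal rule is monotone.*

*(iii) For all discount factors, all intercepts satisfying (1), and all binary tasks with $0<\beta_s<\alpha_s<1$, some optimal rule is monotone.*

Condition (A) is automatic when $N=2$, and either condition forces $\pi$ to have rank at most two. This gives the following.

**Corollary 1.** *If every action has its own task, single crossing guarantees a monotone optimal rule for all signals, intercepts, and discount factors if and only if $N=2$.*

#### 1.3.1 Interpretation

For (A), consider jobs that draw a technical task or a managerial task in different proportions. Let a job's expected output be that of its task mix plus a job-specific constant, and let the two tasks differ in their sensitivity to ability. Slopes and task probabilities are then both affine in the managerial share, so (A) holds. The two tasks need not be comparable in informativeness.

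For (B), consider stages of development that generate the same kind of evidence at different rates. The condition holds whenever $\lambda_k$ is a nonnegative concave function of $m_k$, so learning may peak at an intermediate stage. Concavity is not required. With three actions, the inequalities in (B) reduce to

$$\lambda_2\ge\max\{(1-t_2)\lambda_1,\ t_2\lambda_3\},$$

which allows the middle action to be the least informative.

The proposition characterizes a guarantee. A particular problem may violate both conditions and still have a monotone solution. The proof of necessity chooses the signals and the intercepts, and takes $\delta$ close to one.

#### 1.3.2 The Formal Argument for Sufficiency

Since (ii) plainly implies (iii), I begin by showing that (i) implies (ii). There are constants $e_k$ such that

$$y_k=(1-t_k)y_1+t_ky_N+e_k.$$

*Suppose (A) holds.* Set $V^0=0$, $V_k^{n+1}=(1-\delta)y_k+\delta E_kV^n$, and $V^{n+1}=\max_kV_k^{n+1}$. Let $\Delta^n=V_N^n-V_1^n$. Since $E_k=(1-t_k)E_1+t_kE_N$,

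$$V_k^n=V_1^n+t_k\Delta^n+(1-\delta)e_k.\tag{3}$$

Thus $V^n=V_1^n+\varphi(\Delta^n)=V_N^n-\psi(\Delta^n)$, where

$$\varphi(z)=\max_k\{t_kz+(1-\delta)e_k\},\qquad \psi(z)=\min_k\{(1-t_k)z-(1-\delta)e_k\}$$

are nondecreasing. Lemma 1(a) gives $E_NV_1^n-E_1V_N^n=(1-\delta)(y_1-y_N)$. Consequently,

$$\Delta^{n+1}=(1-\delta)^2(y_N-y_1)+\delta E_N\varphi(\Delta^n)+\delta E_1\psi(\Delta^n).$$

Starting from $\Delta^1=(1-\delta)(y_N-y_1)$, induction shows that $\Delta^n-(1-\delta)^2(y_N-y_1)$ is nondecreasing. In the limit, $V_N-V_1$ is strictly increasing. By (3), so is $V_j-V_i$ for all $i<j$, which proves (ii).

*Suppose (B) holds.* Let $G=\sum_s\bar\pi_sG_s$ and $X_k=V-y_k-\lambda_kG$. By (2), $X_k\ge0$, with equality exactly where $k$ is optimal. Let $u=V-y_1$ and $v=y_N-V$, which are nondecreasing. Since $V-y_k=(1-t_k)u-t_kv-e_k$, for $i<j$ we have

$$\lambda_jX_i-\lambda_iX_j=au+bv+\text{constant},\tag{4}$$

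where

$$a=\lambda_j(1-t_i)-\lambda_i(1-t_j),\qquad b=\lambda_it_j-\lambda_jt_i.$$

Condition (B) says that $a,b\ge0$.

Assume, for a contradiction, that $j$ is optimal at $p$ and $i$ is optimal at $p'>p$. If $a=b=0$, then $\lambda_i=\lambda_j=0$ because $t_i\ne t_j$. In that case $X_i-X_j=y_j-y_i$ is strictly increasing, which is impossible.

Otherwise, the left side of (4) is nonnegative at $p$ and nonpositive at $p'$. Hence $u(p)=u(p')$ or $v(p)=v(p')$. Writing $\bar T=\sum_s\bar\pi_sT_s$, we have

$$\tfrac{1-\delta}{\delta}\,G=\bar Tu-u=v-\bar Tv.$$

- If $u(p)=u(p')$, then $G(p')\ge G(p)$. Since $X_j=u-(y_j-y_1)-\lambda_jG$, it follows that $X_j(p')<X_j(p)=0$.
- If $v(p)=v(p')$, then $G(p')\le G(p)$. Since $X_i=(y_N-y_i)-v-\lambda_iG$, it follows that $X_i(p)<X_i(p')=0$.

Both cases contradict $X_k\ge0$.

#### 1.3.3 The Formal Argument for Necessity

The idea is to make tasks produce rare conclusive news, so that beliefs drift when no news arrives. Monotonicity restricts the drifts that any three actions can generate.

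**Lemma 2.** *Suppose (iii) holds. Let $\kappa\in\mathbb R^M$ and $d_n=\pi_n\cdot\kappa$. For $i<k<j$, let $\tau=(m_k-m_i)/(m_j-m_i)$. Then*

$$d_j<0\ \Longrightarrow\ d_k\le(1-\tau)\max\{d_i,0\}+\tau d_j,\tag{5}$$

$$d_i>0\ \Longrightarrow\ d_k\ge(1-\tau)d_i+\tau\min\{d_j,0\}.\tag{6}$$

**Proof:** Exchanging the states reverses the order of actions and preserves (iii). Doing so and replacing $\kappa$ by $-\kappa$ turns (5) into (6). It therefore suffices to prove (5). By adding a common multiple of $p$ to rewards and rescaling, take $m_i=0$, $m_k=\tau$, and $m_j=1$.

*Step 1: A limiting problem.* Fix numbers $\gamma_i,\gamma_k,\gamma_j$. For small $\varepsilon>0$, let

$$\delta=1-\varepsilon,\qquad z_s=4\varepsilon|\kappa_s|(1-\delta)/\delta.$$

If $\kappa_s>0$, set $(\alpha_s,\beta_s)=(1,1-z_s)$ and $b_s=\kappa_sm_1$. If $\kappa_s\le0$, set $(\alpha_s,\beta_s)=(z_s,0)$ and $b_s=\kappa_sm_N$. Choose intercepts so that

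$$y_n(p)=m_n\big(p-\tfrac12\big)+\begin{cases}\varepsilon(\gamma_n+\pi_n\cdot b),&n\in\{i,k,j\},\\ -\sqrt\varepsilon,&\text{otherwise.}\end{cases}$$

For small $\varepsilon$, these rewards satisfy (1). Moreover, $V(0)\to-m_1/2$ and $V(1)\to m_N/2$.

When $\kappa_s=0$, $G_s=0$. Otherwise, let $q_s$ be the slope of the chord of $V$ between $p$ and the posterior after the inconclusive signal of task $s$. Bayes' rule gives

$$\frac{G_s(p)}{\varepsilon}=\begin{cases}4\kappa_s(1-p)\,[V(0)-V(p)+pq_s],&\kappa_s>0,\\ 4|\kappa_s|\,p\,[V(1)-V(p)-(1-p)q_s],&\kappa_s<0.\end{cases}\tag{7}$$

By Lemma 1(b), all slopes of $V$ lie in $[m_1,m_N]$. Thus (7) is uniformly bounded, and (2) gives $V(1/2)=O(\varepsilon)$. Along a subsequence, the functions $V(\tfrac12+\varepsilon\xi)/\varepsilon$ therefore converge locally uniformly to a convex Lipschitz function $W$ on $\mathbb R$.

Let $W$ be differentiable at $\xi$, and set $p=\tfrac12+\varepsilon\xi$. An inconclusive signal moves $p$ by $O(\varepsilon^2)$, so convexity implies $q_s\to W'(\xi)$. Hence $G_s(p)/\varepsilon\to\kappa_sW'(\xi)-b_s$.

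Now divide (2) by $\varepsilon$. The terms for actions outside $\{i,k,j\}$ tend to $-\infty$, and we obtain

$$W(\xi)=\max_{n\in\{i,k,j\}}\{\gamma_n+m_n\xi+d_nW'(\xi)\}\tag{8}$$

at every point of differentiability. A unique maximizer in (8) is the unique optimal action at $\tfrac12+\varepsilon\xi$ for all sufficiently small $\varepsilon$ in the subsequence.

*Step 2: A comparison.* Let $J(\xi,q)$ be the maximum of $\gamma_n+m_n\xi+d_nq$ over a nonempty subset of $\{i,k,j\}$. Suppose that a convex Lipschitz $W$ satisfies $W=J(\xi,W')$ wherever it is differentiable. I claim that, for any continuously differentiable Lipschitz $W_0$ and any $\eta\ge0$,

$$W_0\le J(\xi,W_0')\le W_0+\eta\ \text{ on }\mathbb R\quad\Longrightarrow\quad W_0\le W\le W_0+\eta.\tag{9}$$

The argument is the usual one for viscosity solutions (Crandall and Lions 1983). Let $\bar d=\max_n|d_n|$ and $\chi(\xi)=\omega(\xi^2+\bar d^2)$ with $\omega>0$, so that $\bar d|\chi'|\le\chi$.

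At a maximizer of $W-W_0-\chi$, the convex function $W$ is touched from above by a differentiable function. It is therefore differentiable there, with $W'=W_0'+\chi'$. So $W\le W_0+\eta+\chi$ at that point, and hence everywhere.

At a minimizer of $W-W_0+\chi$, the number $W_0'-\chi'$ is a subgradient of $W$. The inequality $W(\xi)\ge J(\xi,q)$ holds for both one-sided derivatives by taking limits, and then for every subgradient because $J$ is convex in $q$. So $W\ge W_0-\chi$ at that point, and hence everywhere. Letting $\omega\to0$ proves (9).

*Step 3: A reversal.* Suppose (5) fails. Put $d^+=\max\{d_i,0\}$, $d^-=-d_j>0$, and $q_0=d^+/(d^++d^-)$. Define $W_0$ by $W_0(0)=0$ and

$$W_0'(\xi)=\begin{cases}q_0\exp(\xi/d^+),&\xi<0,\\ 1-(1-q_0)\exp(-\xi/d^-),&\xi\ge0,\end{cases}$$

where the first line is read as zero if $d^+=0$. Let

$$F_n(\xi)=m_n\xi+d_n[W_0'(\xi)-q_0]-W_0(\xi),$$

so that $F_n(0)=0$.

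For $\xi>0$, differentiation gives $F_j'=0$ and $F_i'\le(d^++d^-)(q_0-W_0')/d^-<0$. For $\xi<0$, it gives $F_i'=0$ and $F_j'>0$, since $F_j'$ equals $1-W_0'/q_0$ if $d^+>0$ and equals one otherwise. Thus

$$F_i=0>F_j\ \text{ on }\xi<0,\qquad F_j=0>F_i\ \text{ on }\xi>0.\tag{10}$$

The failure of (5) gives

$$F_k'(0+)=\frac{d_k-(1-\tau)d^+-\tau d_j}{d^++d^-}>0.$$

Because $0<\tau<1$, $F_k$ tends to $-\infty$ in both directions. It therefore attains a maximum $\bar F>0$. Choose $\xi_0>0$ such that $F_k\le\bar F/2$ on $[-\xi_0,\xi_0]$.

For $\eta>0$, apply Step 1 with

$$\gamma_i=-d_iq_0,\qquad\gamma_j=-d_jq_0,\qquad\gamma_k=-d_kq_0-\bar F+\eta.$$

With $W_0'$ in place of $W'$, the terms for $i$, $j$, and $k$ in (8) exceed $W_0$ by $F_i$, $F_j$, and $F_k-\bar F+\eta$. By (9) and (10), $W_0\le W\le W_0+\eta$.

Action $k$ must be the unique maximizer in (8) somewhere. Otherwise $W$ would solve the equation with only $i$ and $j$, and (9) would give $W=W_0$. Then (8) would fail where $F_k=\bar F$.

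Since $W$ is convex and $W_0'$ is uniformly continuous, $W'-W_0'$ tends to zero as $\eta\to0$, uniformly over points of differentiability. For small $\eta$, the following therefore hold at all such points:

- $k$ is not a maximizer on $[-\xi_0,\xi_0]$;
- $i$ is the unique maximizer on $[-\xi_0,-\xi_0/2]$;
- $j$ is the unique maximizer on $[\xi_0/2,\xi_0]$.

So $k$ is chosen either to the left of $i$ or to the right of $j$. By Step 1, this strict reversal occurs in an actual bandit satisfying (1). By Lemma 1(c), it survives a perturbation to $0<\beta_s<\alpha_s<1$. This contradicts (iii). *Q.E.D.*

I can now show that (iii) implies (i). Lemma 2 has three consequences for every triple $i<k<j$.

First, taking $\kappa$ to be minus or plus a coordinate vector gives, componentwise,

$$\pi_k\ge\tau\pi_j,\qquad\pi_k\ge(1-\tau)\pi_i.\tag{11}$$

Second, suppose $\pi_i$ and $\pi_j$ are linearly independent. The set of $\kappa$ with $d_i>0>d_j$ is open and nonempty. On it, (5) and (6) give $d_k=(1-\tau)d_i+\tau d_j$. Hence $\pi_k=(1-\tau)\pi_i+\tau\pi_j$.

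Third, suppose $\pi_i$ and $\pi_j$ span a line. Then $\pi_k$ lies on that line. Indeed, if $\pi_j\ne0$, use (5) with $\kappa=-\pi_j+w$, where $w$ is orthogonal to the line. Then $\pi_k\cdot w$ is bounded above over all such $w$, and so is zero. If $\pi_j=0$, use (6) with $\kappa=\pi_i+w$.

If $\pi_1$ and $\pi_N$ are independent, the second consequence gives (A). If they span a line, the third puts every $\pi_k$ on it. If both are zero, then either all $\pi_k$ vanish and (A) holds, or some $\pi_n\ne0$. In the latter case, the triples $(1,k,n)$ and $(n,k,N)$ again put every $\pi_k$ on one line.

Finally, when all the vectors lie on one line, write $\pi_k=\lambda_k\bar\pi$. Applying (11) to the triples $(1,k,j)$ and $(i,k,N)$ gives the inequalities in (B). This completes the proof of Proposition 1. *Q.E.D.*

### 1.4 Nonmonotone Optimal Policies under Single Crossing

The failure in KP's model requires neither great patience nor specially chosen intercepts. To describe it, assume (1) and define the one-period regrets of action $k$ in the low and high states:

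$$l_k=y_1(0)-y_k(0),\qquad h_k=y_N(1)-y_k(1).$$

Then $0=l_1<\dots<l_N$ and $h_1>\dots>h_N=0$. The *regret* of a strategy is the shortfall of its normalized payoff from $(1-p)y_1(0)+py_N(1)$.

**Proposition 2.** *Let $N\ge3$, let rewards satisfy (1) with $m_1>0$, and let $\delta>1-h_{N-1}/h_1$. Suppose that at some belief an intermediate action has a strictly higher static reward than both $1$ and $N$. Then there are probabilities $0<\beta_k<\alpha_k<1$ in KP's model for which no optimal rule is monotone.*

Such rewards exist for every $\delta$: take $h_{N-1}$ close to $h_1$ and $l_2$ close to zero.

**Proof:** Use the scaled odds $x=ph_1/((1-p)l_N)$ and divide regret by $(1-p)l_N$. This lets us take $l_N=h_1=1$, with one-period regret $l_k+xh_k$.

Initially let actions $2,\dots,N$ be uninformative, and let $(\alpha_1,\beta_1)=(1,\beta)$. An uninformative action is optimal at a belief exactly when repeating it forever is optimal. With only actions $1$ and $N$, the decision maker tries action $1$ for $n$ periods and switches if no failure occurs. Her least regret is

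$$w_\beta(x)=\inf_{n\ge0}\{(\delta\beta)^n+x(1-\delta^n)\}.$$

Define the continuous function

$$D(\beta)=\min_{1<k<N}\ \min_{x\ge0}\ \{l_k+xh_k-w_\beta(x)\}.$$

Since $w_1(x)=\min\{1,x\}$, the hypothesis on rewards gives $D(1)<0$. Since $w_0(x)\le(1-\delta)x$, the hypothesis on $\delta$ gives $D(0)>0$. Take $\beta$ slightly above the largest zero of $D$, so that $D(\beta)$ is negative and close to zero.

Let $x_0=(1-\delta\beta)/(1-\delta)\ge1$ and $\bar x=(1+\beta)x_0/2$. Above $\beta x_0$, the slope of $w_\beta$ is at most $1-\delta$. Hence, for $x\ge\bar x$ and $1<k<N$,

$$l_k+xh_k-w_\beta(x)\ge D(\beta)+(h_{N-1}-1+\delta)(1-\beta)/2>0.$$

No intermediate action is therefore optimal at any $x\ge\bar x$. Also $w_\beta(\bar x)<1$, so action $1$ is uniquely optimal at $\bar x$.

If action $1$ were optimal everywhere below $\bar x$, some optimal rule would use only actions $1$ and $N$. That would contradict $D(\beta)<0$. So action $1$ is strictly suboptimal at some lower belief. By Lemma 1(c), both strict comparisons survive a perturbation to $0<\beta_k<\alpha_k<1$. *Q.E.D.*

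**Example.** Let $\delta=1/2$, and let three actions pay $(8,7,0)$ in the low state and $(16,19,24)$ in the high state. Let $(\alpha_1,\beta_1)=(1,1/2)$, and let the other actions be uninformative. Scaled regret solves

$$w(x)=\min\Big\{\frac x2+\frac{w(2x)}4,\ \frac18+\frac{5x}8,\ 1\Big\}.$$

Solving downward from large $x$, the optimal action is $1$ for $p<1/3$, then $2$ for $1/3<p<1/2$, then $1$ again for $1/2<p<3/5$, and $3$ for $p>3/5$. The reversal persists when actions $2$ and $3$ are slightly informative.

The gap in KP's proof lies between their equations (33) and (35). The indicator of the interval on which an action is optimal is taken outside an expectation and evaluated at the prior. It must be evaluated at the posterior.

## 2 The Cost of Monotone Rules

I now allow arbitrary task probabilities and signals and assume only (1). Let

$$r_k(p)=(1-p)l_k+ph_k,\qquad\Lambda(p)=(1-p)l_N+ph_1.$$

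The regret of a rule $\sigma$ is

$$R_\sigma(p)=(1-\delta)\,E\sum_{t\ge0}\delta^t\,r_{\sigma(p_t)}(p_t).$$

Let $R(p)$ be the least regret over all strategies, monotone or not. For interior $p$, $0<R(p)\le\Lambda(p)$.

### 2.1 An Index Rule

Let $P_k$ and $Q_k$ be the distributions of the whole observation from action $k$ in the high and low states. Their Hellinger affinity is

$$\rho_k=\sum_z\sqrt{P_k(z)Q_k(z)}.$$

It equals one for an uninformative action and zero for a fully revealing one. An *index rule* is any selection

$$\hat\sigma(p)\in\arg\min_k\ \frac{r_k(p)}{1-\delta\rho_k}.$$

**Proposition 3.** *(i) Under (1), every index rule is monotone and satisfies*

$$R_{\hat\sigma}(p)\le R(p)\Big[4+\log\frac{\Lambda(p)}{R(p)}\Big]\qquad\text{for all }p\in(0,1).\tag{12}$$

*(ii) For every $\varepsilon\in(0,1)$, there is a four-action problem in KP's model, satisfying their assumptions, in which every monotone rule $\sigma$ has a prior $p\in(0,1)$ with*

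$$R_\sigma(p)\ge(1-\varepsilon)R(p)\Big[4+\log\frac{\Lambda(p)}{R(p)}\Big]\quad\text{and}\quad\log\frac{\Lambda(p)}{R(p)}\ge\frac1\varepsilon.$$

The cutoffs of an index rule are intersections of straight lines, so finding them requires no dynamic programming. Part (ii) shows that no other choice of cutoffs can guarantee a smaller leading constant.

### 2.2 The Formal Argument for the Upper Bound

For $u,v\ge0$, define the following functions, extended continuously to the boundary:

$$\mu=\min\{u,v\},\qquad g=\frac{uv}{u+v},\qquad H=u\log\frac{u+v}u+v\log\frac{u+v}v,\qquad U=\frac H2+g.$$

Each is homogeneous of degree one. For any such function $\Phi$ and distributions $P,Q$, write $E\Phi=\sum_z\Phi(uP(z),vQ(z))$.

**Lemma 3.** *If $P$ and $Q$ have affinity $\rho$, then for $u,v>0$,*

$$\tfrac12(g-\delta Eg)\le(1-\delta\rho)\mu\le U-\delta EU,\tag{13}$$

$$U\le\frac g2\Big[4+\log\frac{u+v}g\Big].\tag{14}$$

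**Proof:** By homogeneity, take $u+v=1$, so that $g=uv=\mu(1-\mu)$. Let $Z=uP+vQ$, and take sums over its support.

The Cauchy–Schwarz inequality gives $Eg=g\sum PQ/Z\ge g\rho^2$. Since $1-\delta\rho^2\le2(1-\delta\rho)$ and $g\le\mu$, the first inequality in (13) follows.

Next, $\log x\ge2(1-x^{-1/2})$ gives

$$\begin{aligned}H-EH&=u\sum P\log\frac PZ+v\sum Q\log\frac QZ\\ &\ge u\|\sqrt P-\sqrt Z\|^2+v\|\sqrt Q-\sqrt Z\|^2\\ &\ge uv\|\sqrt P-\sqrt Q\|^2=2g(1-\rho).\end{aligned}$$

Because $Z\le(1-\mu)(\sqrt P+\sqrt Q)^2$ and $\mu\le1/2$, we also have

$$g-Eg=u^2v^2\sum\frac{(P-Q)^2}Z\ge2\mu^2(1-\mu)(1-\rho)\ge\mu^2(1-\rho).$$

Thus $U-EU\ge(g+\mu^2)(1-\rho)=\mu(1-\rho)$. Moreover $H\ge2uv$, so $U\ge2g\ge\mu$. Averaging these two inequalities with weights $\delta$ and $1-\delta$ completes (13).

Finally,

$$H-g\log(1/g)=-u^2\log u-v^2\log v\le2uv=2g,$$

which gives (14). *Q.E.D.*

**Proof of Proposition 3(i):** For $i<j$, the ratio $r_j/r_i$ is strictly decreasing on $(0,1)$, because $l_jh_i>l_ih_j$. At $p=0$ only action $1$ has index zero, and at $p=1$ only action $N$ does. Every index rule is therefore monotone.

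Let

$$f(p)=(1-\delta)\min_k\frac{r_k(p)}{1-\delta\rho_k}.$$

This function is concave and piecewise linear, and it vanishes at both endpoints. It is therefore a finite sum of tents, one for each kink:

$$f(p)=\sum_n\min\{a_np,\ b_n(1-p)\},\qquad a_n,b_n>0.$$

Since $f\le r_1$ and $f\le r_N$, comparing slopes at the endpoints gives $\sum_na_n\le h_1$ and $\sum_nb_n\le l_N$. With $u_n=a_np$ and $v_n=b_n(1-p)$, it follows that $\sum_n(u_n+v_n)\le\Lambda(p)$.

Define $\hat g(p)=\sum_ng(u_n,v_n)$ and $\hat U(p)=\sum_nU(u_n,v_n)$. Both are bounded and vanish at the endpoints. By Bayes' rule and homogeneity, $E_k$ acts on each summand as the operator $E$ with $(P,Q)=(P_k,Q_k)$. Summing (13) gives

$$\tfrac12(\hat g-\delta E_k\hat g)\le(1-\delta\rho_k)f\le\hat U-\delta E_k\hat U.$$

The middle term is at most $(1-\delta)r_k$ for every $k$, with equality for $k=\hat\sigma(p)$. Iterating the first inequality along an optimal rule gives $\hat g\le2R$. Iterating the second along $\hat\sigma$ gives $R_{\hat\sigma}\le\hat U$.

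By (14) and the concavity of the logarithm,

$$R_{\hat\sigma}\le\hat U\le\frac{\hat g}2\Big[4+\log\frac\Lambda{\hat g}\Big]\le R\Big[4+\log\frac\Lambda{2R}\Big].$$

The last step uses $\hat g\le2R\le2\Lambda$ and the fact that $x[4+\log(\Lambda/x)]$ increases on $(0,2\Lambda]$. This proves (12). *Q.E.D.*

### 2.3 The Formal Argument for the Lower Bound

In the following problem, low actions can confirm only the high state and high actions can confirm only the low state. Quick learning requires both kinds. A monotone rule keeps using the kind with which it starts until the state is revealed.

**Proof of Proposition 3(ii):** Fix $\eta\in(0,1/2)$ and consider these actions.

| Action | $(l_k,h_k)$ | $(\alpha_k,\beta_k)$ |
|---|---|---|
| 1 | $(0,\ 2)$ | $(1-\delta,\ 0)$ |
| 2 | $(1,\ 1+\eta)$ | $(\eta,\ 0)$ |
| 3 | $(1+\eta,\ 1)$ | $(1,\ 1-\eta)$ |
| 4 | $(2,\ 0)$ | $(1,\ \delta)$ |

Taking $y_k(0)=-l_k$ and $y_k(1)=3-h_k$ satisfies KP's assumptions. Here $\Lambda=2$. Regrets and signals are symmetric under exchanging the states and replacing $k$ by $5-k$. Let $\ell=\log(1/(1-\delta))$, and take limits as $\delta\to1$ with $\eta$ fixed.

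At $\bar p=1-\eta^2$, consider the strategy that plays action $2$ with probability $1-\eta$ and action $3$ otherwise until the state is revealed, and then plays the best action. The expected time to revelation is

$$\frac{1-\eta^2}{\eta(1-\eta)}+\frac{\eta^2}{\eta^2}=\frac{1+2\eta}\eta.$$

Every action has one-period regret at least $2\eta^2$ at $\bar p$. Hence

$$2\eta^2(1-\delta)\le R(\bar p)\le(1-\delta)\frac{(1+\eta)(1+2\eta)}\eta.\tag{15}$$

In particular, $\log(\Lambda/R(\bar p))=\ell+O(1)$. The same statements hold at $1-\bar p$.

A monotone rule $\sigma$ satisfies $\sigma(\bar p)\ge3$ or $\sigma(1-\bar p)\le2$. By symmetry, consider the first case. Until the low state is revealed, the belief rises. The rule therefore plays action $3$ for some number $n\in\{0,1,\dots,\infty\}$ of periods and then plays action $4$. Its regret in the high state is $1-\delta^n$. Its regret in the low state is at least

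$$[\delta(1-\eta)]^n\,\frac{2(1-\delta)}{1-\delta^2}\ge[\delta(1-\eta)]^n.$$

Let $n_0=(\ell-2\log\ell)/(-\log[\delta(1-\eta)])$. If $n\le n_0$, the low-state regret is at least $(1-\delta)\ell^2$. If $n>n_0$, the high-state regret is at least $1-\delta^{n_0}=(1+o(1))(1-\delta)n_0$. Thus, uniformly over such rules,

$$R_\sigma(\bar p)\ge(1-o(1))\,\frac{\bar p\,(1-\delta)\,\ell}{-\log(1-\eta)}.$$

Together with (15), this gives

$$\frac{R_\sigma(\bar p)}{R(\bar p)\,[4+\log(\Lambda/R(\bar p))]}\ge(1-o(1))\,\frac{1-\eta}{1+2\eta}\cdot\frac{\eta}{-\log(1-\eta)}.$$

Choosing $\eta$ small and then $\delta$ close to one proves the claim. *Q.E.D.*

## 3 Conclusion

With two states and more than two actions, complementarity in rewards does not by itself order dynamic choices. The order is guaranteed for all signals, intercepts, and discount factors exactly when information is shared according to (A) or (B). Outside these families, single crossing still ensures that a monotone rule comes within a logarithmic factor of the optimal regret, and that factor is asymptotically exact in the worst case with four actions.

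I have not studied KP's market model. Their monotonicity result for that model, Corollary 2, is derived from their Proposition 3 and so needs to be revisited.

## Supplementary Appendix: Multiple States

KP's Proposition 5, for many states, contains the two-state case and is therefore also contradicted by Proposition 2. The characterization in Proposition 1 does extend.

Let the state take values $\theta_1<\dots<\theta_S$, with $S\ge2$, and let action $k$ have expected reward $c_k+m_k\theta$ in state $\theta$. Call a task *ordered* if its signals are linearly ordered, have positive probability in every state, and satisfy the monotone likelihood ratio property. Write $p'\succ p$ if $p'\ne p$ and $p'(\theta')p(\theta)\ge p'(\theta)p(\theta')$ whenever $\theta'>\theta$.

**Proposition 4.** *Fix the states, the slopes $m_1<\dots<m_N$, and $\pi$. Condition (A) or (B) holds if and only if, for all discount factors, intercepts, and ordered tasks, every optimal rule $\sigma$ satisfies $\sigma(p')\ge\sigma(p)$ whenever $p'\succ p$.*

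**Proof:** For an ordered task, Bayes' rule shows that the posterior is nondecreasing in both the prior and the signal, in the likelihood ratio order. A higher prior also shifts the distribution of the signal upward in the sense of first-order stochastic dominance. Hence each $T_s$ preserves nondecreasing functions, as in Lovejoy (1987). The operators still commute and fix affine functions.

If $p'\succ p$, then $p'$ has a strictly higher mean, so $y_j-y_i$ is strictly increasing for $i<j$. Value iteration again shows that $V-y_1$ and $y_N-V$ are nondecreasing. Section 1.3.2 uses only these properties and the identity $y_k=(1-t_k)y_1+t_ky_N+e_k$, which continues to hold. This proves sufficiency.

If both conditions fail, Proposition 1 supplies a two-state problem, with binary tasks of full support, that has no monotone optimal rule. After multiplying its rewards by $\theta_2-\theta_1$, embed it on $\{\theta_1,\theta_2\}$ by a suitable choice of intercepts. Give all higher states the signal distributions of $\theta_2$. The tasks are then ordered, and monotonicity fails on beliefs supported on $\{\theta_1,\theta_2\}$. *Q.E.D.*

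## References

Bolton, P., and C. Harris (1999). Strategic experimentation. *Econometrica* 67, 349–374.

Camargo, B. (2007). Good news and bad news in two-armed bandits. *Journal of Economic Theory* 135, 558–566.

Che, Y.-K., and K. Mierendorff (2019). Optimal dynamic allocation of attention. *American Economic Review* 109, 2993–3029.

Chen, Z., Y. Lin, and J. Zhang (2022). A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.

Crandall, M. G., and P.-L. Lions (1983). Viscosity solutions of Hamilton–Jacobi equations. *Transactions of the American Mathematical Society* 277, 1–42.

Eeckhout, J., and X. Weng (2015). Common value experimentation. *Journal of Economic Theory* 160, 317–339.

Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics* 33, 847–856.

Hirling, A., G. Nicoletti, and A. Celani (2025). Information-directed sampling for bandits: A primer. arXiv:2512.20096.

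Keener, R. (1985). Further contributions to the "two-armed bandit" problem. *Annals of Statistics* 13, 418–422.

Kehoe, P., and E. Pastorino (n.d.). Manuscript on multi-armed bandits with dependent arms. Federal Reserve Bank of Minneapolis. The copy consulted has no title or byline; authorship is inferred from its closing self-citation.

Keller, G., and S. Rady (1999). Optimal experimentation in a changing environment. *Review of Economic Studies* 66, 475–507.

Kelley, T. A. (1974). A note on the Bernoulli two-armed bandit problem. *Annals of Statistics* 2, 1056–1062.

Lovejoy, W. S. (1987). Some monotonicity results for partially observed Markov decision processes. *Operations Research* 35, 736–743.

Moscarini, G., and L. Smith (2001). The optimal level of experimentation. *Econometrica* 69, 1629–1644.

Pastorino, E. (2013). Job matching within and across firms. Staff Report 482, Federal Reserve Bank of Minneapolis.

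Pensia, A., V. Jog, and P.-L. Loh (2024). The sample complexity of simple binary hypothesis testing. arXiv:2403.16981.

Rodman, L. (1978). On the many-armed bandit problem. *Annals of Probability* 6, 491–498.

Russo, D., and B. Van Roy (2018). Learning to optimize via information-directed sampling. *Operations Research* 66, 230–252.
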